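# Aggregating Strategy for Online Auctions with Multidimensional Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online auctions with any number of goods and arbitrary production costs, in which the preferences of each bidder are described by $d$ private parameters. The bids are adversarial, and the benchmark is the best menu of unrestricted size. If values depend on the parameters with smoothness $s\le 2$, we show that the minimax regret over $T$ bidders is $T^{\max\{1/2,\,1-s/(2d)\}}$ up to logarithmic factors. For fixed $d$ and $s$, we attain this rate in polynomial time, given a solver for the single-bidder problem with a known distribution. An approximate solver passes its ratio on to the online auction. The algorithm keeps no weights on menus. It aggregates tests that count bids in simplices, and we prove that these counts control the optimal profit with nearly the best possible accuracy.

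## 1 Introduction

We study the online auction problem of Bar-Yossef, Hildrum, and Wu [4] for an auctioneer who has more than one thing to sell. A *market* has an arbitrary set $X$ of products, such as bundles, quality levels or lotteries. Product $x$ costs $c(x)\ge0$ to make. It is worth $V(\theta,x)\le 1$ to a bidder of type $\theta\in\Theta=[0,1]^d$. The null product $\emptyset$ has cost and value $0$.

A *menu* $M$ is a finite set of options $(x,\pi)\in X\times[0,1]$ that includes $(\emptyset,0)$. The option $(x,\pi)$ offers $x$ at price $c(x)+\pi$. A bidder takes an option of maximum utility, with ties going to the larger markup $\pi$. We write $r_M(\theta)$ for the markup that type $\theta$ pays.

**Definition 1 (Online Auction $A$).** *For $t=1,\dots,T$:*

1. *Choose a menu $M_t$, possibly at random.*
2. *Receive the bid $m_t\in\Theta$.*
3. *Sell bidder $t$ the option of $M_t$ that type $m_t$ prefers.*

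*The profit of $A$ is $G_{A,T}=\sum_t r_{M_t}(m_t)$.*

Such an auction is truthful. We compare it with $\mathrm{OPT}=\sup_M\sum_t r_M(m_t)$, and call $\mathrm{OPT}-E[G_{A,T}]$ the *regret*. The benchmark covers every truthful, individually rational single-bidder mechanism over $X$, since only $T$ options matter and options with negative markup can be deleted.

For one good, the best menu is a single price. Blum, Kumar, Rudra, and Wu [6] treat price levels as experts, and their bound is improved in [5,7]. Harada, Takimoto, and Maruoka [15] point out that the rewards of these experts have unequal ranges and depend on one another. They use Vovk's Aggregating Strategy [21] to obtain an algorithm that stores the number of bids above each level and solves a max-min problem in each round.

For several goods, the known route is to discretize the menus [12,16] and treat each menu as an expert. Balcan and Beyhaghi [3] obtain no-regret algorithms for menus of lotteries in this way. The number of experts is exponential in the length of a menu, and the length must grow as the accuracy improves. The rate suffers too. A pool of $\exp(\varepsilon^{-q})$ menus that loses $\varepsilon$ per bidder gives the Hedge algorithm the bound
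$$\min_\varepsilon\Big(\varepsilon T+\sqrt{T\varepsilon^{-q}}\Big)\approx T^{1-1/(q+2)}.$$
Dudík et al. [11] give oracle-efficient algorithms for particular parametrized families of auctions. Recent sharp results on pricing with menus [10] and on contracts [1] address limited feedback, which is a different difficulty.

In this paper we determine the optimal exponent for general markets and attain it efficiently. We need one assumption.

**Definition 2.** *Let $0<s\le2$. A function $F:\Theta\to\mathbb R$ is $s$-regular if for each $\theta$ there is a vector $\xi_\theta$ with $|\xi_\theta|\le1$ such that*
$$F(\theta')\ge F(\theta)+\xi_\theta\cdot(\theta'-\theta)-|\theta'-\theta|^s\qquad\text{for all }\theta'\in\Theta .$$
*A market is $s$-regular if every $V(\cdot,x)$ is.*

Here $|\cdot|$ is the Euclidean norm. After a change of monetary unit, uniformly Lipschitz values are $1$-regular. They are $2$-regular if they are also convex in $\theta$ or have uniformly Lipschitz gradients. This includes additive and unit-demand bidders with $d$ goods.

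For a measure $P$ on a finite set of types, write $Pf=\sum_\theta P(\theta)f(\theta)$ and $\mathrm{Rev}(P)=\sup_M Pr_M$. For $0<\beta\le1$, a *$\beta$-oracle* receives a distribution $D$ on a finite set. It returns a menu $M$ with $Dr_M\ge\beta\,\mathrm{Rev}(D)-1/T$, together with the values of $r_M$ on that set. Linear programming gives a $1$-oracle for lotteries over an explicit list of products, and for additive values with linear costs.

Throughout, we put
$$q=\max\{2,\;2d/s\}.$$
All implied constants depend only on $d$ and $s$. We call our algorithm the Aggregating Algorithm for Menus (AAM).

**Theorem 1.** *Given $T\ge2$ and a $\beta$-oracle for an $s$-regular market, the AAM uses $T^{O(1)}$ real-number operations and oracle calls. For every bid sequence,*
$$E[G_{\mathrm{AAM},T}]\ \ge\ \beta\,\mathrm{OPT}-\begin{cases}O\big(T^{1-1/q}(\ln T)^{1/q}\big)&\text{if }q>2,\\[2pt] O\big(\sqrt T\,\ln^2T\big)&\text{if }q=2.\end{cases}$$

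**Theorem 2.** *For all $d$ and $s$ and all large $T$, there is an $s$-regular market in which every online auction has regret $\Omega(T^{1-1/q})$ on some bid sequence.*

Thus the regret does not depend on the number of goods or on their costs, and efficiency costs at most a polylogarithmic factor. For example, two goods can be sold to additive bidders with regret $\tilde O(\sqrt T)$ against all lottery mechanisms, essentially the rate for a single price. We do not close the logarithmic gap, and the degree of the running time depends on $d$ and $s$.

We follow the suggestion of [15] to exploit the dependence among rewards. The counts of bids above price levels become counts of bids in simplices. The AAM makes forecasts that get these counts nearly right, and offers menus designed for its forecasts. The main step, Theorem 4, shows that agreement on simplices controls $\mathrm{Rev}$ sharply. This holds although $r_M$ is discontinuous and $M$ may be arbitrarily long.

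Several tools come from earlier work. Forecasting so as to pass tests is the defensive forecasting of [22], and its use for decision making is developed in [19]. Discounting markups to make a menu robust is standard [16,18]. Chaining for discontinuous auction rewards appears in [14]. Lemma 3 is a version, for convex functions, of known packing bounds for Macbeath regions [2]; we include a short proof.

## 2 Online Prediction Game and the Aggregation of Tests

We first give the strategy in a generic form. A game has a finite outcome space $\Omega$ and a set $\Gamma$ of reward functions $r:\Omega\to[0,1]$. In trial $t$ the learner chooses a mixture $p_t$ of reward functions, sees $\omega_t\in\Omega$, and receives $p_t(\omega_t)$. We define $\mathrm{Rev}(P)=\sup_{r\in\Gamma}Pr$ and the $\beta$-oracle as before. Note that $\mathrm{Rev}$ is subadditive and positively homogeneous.

Fix a family $\mathcal S$ of subsets of $\Omega$. A measure $S$ is *$\Lambda$-close* to a measure $P$ if
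$$|S(\Delta)-P(\Delta)|\le\lambda P(\Delta)+\Lambda/\lambda\qquad\text{for all }\Delta\in\mathcal S,\ \lambda\in(0,1].\tag{1}$$

Along with $p_t$, the learner computes a distribution $D_t$ that forecasts $\omega_t$, and a number $y_t\in[0,1]$ that forecasts its reward. Each *test* $e$ has a rate $\eta_e$ and a score $z_{e,t}\in[-1,1]$.

- Test $0$ has rate $1/(2\sqrt T)$ and score $y_t-p_t(\omega_t)$.
- For each $\Delta\in\mathcal S$ and each rate $\pm2^{-j}$ with $1\le j\le\lceil\log_2T\rceil$, there is a test $e$ with $\Delta_e=\Delta$ and score $\mathbf 1_\Delta(\omega_t)-D_t(\Delta)$.

Let $N$ be the number of tests. The weights start at $w_{e,1}=1/N$ and follow the update of [9]:
$$w_{e,t+1}=w_{e,t}(1+\eta_ez_{e,t}).$$

The prediction comes from a max-min problem, which we solve by multiplicative weights as in [13]. Put $\Phi_t=\sum_{e\ne0}w_{e,t}\eta_e\mathbf 1_{\Delta_e}$ and $J=\lceil2T^2\ln|\Omega|\rceil$, where $|\Omega|\ge2$. For $j=1,\dots,J$ let
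$$D^j(\omega)\propto\exp\Big(\frac1T\sum_{i<j}g^i(\omega)\Big),\qquad r^j=\text{oracle}(D^j),\qquad g^j=\Phi_t-w_{0,t}\eta_0r^j .$$
Then $p_t$, $D_t$ and $y_t$ are the averages over $j$ of $r^j$, $D^j$ and $D^jr^j$, respectively.

**Theorem 3.** *For any outcome sequence, let $S$ be its counting measure, $P=\sum_tD_t$, and $\Lambda=16\ln(2N)$. Then $S$ is $\Lambda$-close to $P$, and*
$$\sum_tp_t(\omega_t)\ge\beta\,\mathrm{Rev}(P)-\Lambda\sqrt T-1 .$$

*Proof.* The weights are positive, since $|\eta_e|\le1/2$. Suppose their sum is at most $2$ at the start of trial $t$. Then $|g^j|\le1$, and the Hedge bound [8, Theorem 2.2], rescaled to this range, gives
$$\sum_jg^j(\omega)-\sum_jD^jg^j\le T\ln|\Omega|+\frac J{2T}\le\frac JT\qquad\text{for all }\omega .$$
Dividing by $J$ and taking $\omega=\omega_t$, we get
$$\Phi_t(\omega_t)-D_t\Phi_t+w_{0,t}\eta_0\big(y_t-p_t(\omega_t)\big)\le1/T .$$
The left side is the increase in total weight. By induction, the total weight never exceeds $2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every test satisfies
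$$\eta_e\sum_tz_{e,t}\le\ln(2N)+\eta_e^2\sum_tz_{e,t}^2.\tag{2}$$

Fix $\Delta$ and let $x=|S(\Delta)-P(\Delta)|$. Its tests have $\sum_tz_{e,t}^2\le S(\Delta)+P(\Delta)\le2P(\Delta)+x$. Using (2) with the appropriate sign, we obtain $x\le4\eta P(\Delta)+2\ln(2N)/\eta$ for every positive rate $\eta$. If $\lambda\ge4/T$, a rate in $(\lambda/8,\lambda/4]$ gives (1). If $\lambda<4/T$, then (1) follows from $x\le T$.

For test $0$, (2) gives $\sum_t(y_t-p_t(\omega_t))\le\Lambda\sqrt T$. Subadditivity gives $y_t\ge\beta\,\mathrm{Rev}(D_t)-1/T$ and $\sum_t\mathrm{Rev}(D_t)\ge\mathrm{Rev}(P)$. The second claim follows. □

## 3 The Game for Multidimensional Auctions

We now reduce the auction to a finite game. Take a uniform grid $\Omega\subset\Theta$ so fine that each $m\in\Theta$ has a grid point $\omega$ with
$$|m-\omega|+|m-\omega|^s\le T^{-2}.\tag{3}$$
A grid with $T^{O(1)}$ points suffices. Let $\Gamma$ consist of the functions $r_M$ restricted to $\Omega$.

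Let $\mathcal S$ consist of the intersections of $\Omega$ with $d+1$ closed halfspaces. We call these sets *simplices*. A halfspace cuts out $O(|\Omega|^{d+1})$ different subsets of $\Omega$, which can be listed in polynomial time from the dual hyperplane arrangement. Hence $\mathcal S$ can be listed in time $T^{O(1)}$, and $\Lambda=O(\ln T)$.

Call a subset of $\Theta$ *elementary* if it is a Boolean combination of $O(1)$ halfspaces. Triangulating their arrangement splits it into $O(1)$ relatively open geometric simplices. Each of these can be shrunk to a closed simplex, and then thickened to full dimension, without changing its grid points. Thus *the grid points of an elementary set form a disjoint union of $O(1)$ members of $\mathcal S$.*

Rounding a bid can change $r_M$ by a constant, so we smooth the profit. For $\delta\in[0,1]$ let
$$U_\delta(\theta)=\max_{(x,\pi)\in M}\big(V(\theta,x)-c(x)-(1-\delta)\pi\big).$$
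This is the bidder's utility when all markups are discounted by the fraction $\delta$. For $\delta>0$ put
$$A_\delta=(U_\delta-U_0)/\delta .$$

**Lemma 1.** *For every menu $M$ the following hold.*

1. *Each $U_\delta$ is $s$-regular.*
2. *$r_M\le A_\delta\le A_{\delta'}\le1$ for $0<\delta\le\delta'\le1$.*
3. *With a discount drawn uniformly from $[0,\delta]$, the menu earns at least $A_\delta(\theta)-\delta$ in expectation from type $\theta$. Hence $PA_\delta\le\mathrm{Rev}(P)+\delta T$ for every $P$ of mass $T$.*
4. *If (3) holds, then $|A_{1/T}(m)-A_{1/T}(\omega)|\le2/T$.*

*Proof.* A finite maximum of $s$-regular functions is $s$-regular: at $\theta$, use the vector $\xi_\theta$ of a function that attains the maximum. This proves 1.

The map $\delta\mapsto U_\delta(\theta)$ is convex and piecewise linear. Its slopes lie in $[0,1]$, and its right derivative at $0$ is $r_M(\theta)$. This proves 2.

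For all but finitely many discounts $y$, the profit is $(1-y)\,\partial_yU_y(\theta)\ge\partial_yU_y(\theta)-y$. Averaging over $y$ proves 3.

An $s$-regular function changes by at most $|z|+|z|^s$ under a displacement $z$. This proves 4. □

## 4 The Aggregating Algorithm for Menus

For bidder $t$, the AAM does the following.

1. It runs the prediction step of Section 2 and obtains $J$ menus from the oracle.
2. It offers one of them, chosen uniformly, with a discount drawn uniformly from $[0,1/T]$.
3. It rounds $m_t$ to a grid point $\omega_t$ satisfying (3) and updates the weights.

The algorithm sees the market only through the oracle, and it uses $s$ only to choose the grid.

**Lemma 2.** *With $S$, $P$ and $\Lambda$ as in Theorem 3,*
$$E[G_{\mathrm{AAM},T}]\ge\beta\,\mathrm{Rev}(P)-\Lambda\sqrt T-4\qquad\text{and}\qquad \mathrm{OPT}\le\mathrm{Rev}(S)+3 .$$

*Proof.* By Lemma 1, the discounted version of a menu $M$ earns at least $A_{1/T}(m_t)-1/T\ge r_M(\omega_t)-3/T$ in expectation. So the AAM earns at least $p_t(\omega_t)-3/T$ from bidder $t$, and Theorem 3 gives the first claim. For any menu, Lemma 1 also gives
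$$\sum_tr_M(m_t)\le SA_{1/T}+2\le\mathrm{Rev}(S)+3.\qquad\square$$

## 5 The Performance Bound of the AAM

It remains to compare $\mathrm{Rev}(S)$ with $\mathrm{Rev}(P)$. The comparison is a deterministic statement about two measures.

**Theorem 4.** *Let $S$ and $P$ be measures of mass $T$ on $\Omega$, with $S$ $\Lambda$-close to $P$ on simplices. Let $K\ge1$ be an integer and $\varepsilon=2^{-K}$. In every $s$-regular market,*
$$\mathrm{Rev}(S)\le\mathrm{Rev}(P)+O(\varepsilon T)+\begin{cases}O(\Lambda\varepsilon^{1-q})&\text{if }q>2,\\ O(\Lambda K^3/\varepsilon)&\text{if }q=2.\end{cases}$$

The proof expresses the profit through second differences of $U_\delta$ in $\delta$, and approximates these by piecewise affine functions at many scales. Consecutive approximations must have a small common refinement, so we begin with the geometry.

For a convex function $G:\mathbb R^d\to\mathbb R$ and $Z=[-1,1]^d$, let
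$$B(y)=\{z\in Z:\ G(y+z)+G(y-z)-2G(y)\le1\}.$$
This is a convex body, symmetric about $0$.

**Lemma 3.** *Let $G$ be convex and $L$-Lipschitz, with $L\ge1$. Then $\Theta$ can be covered by $O(L^{d/2})$ parallelepipeds $R_j\subset y_j+\frac14B(y_j)$, with $y_j\in\Theta$, such that for every $y\in\Theta$ the set $y+\frac14B(y)$ meets $O(1)$ of them.*

*Proof.* We first show that nearby bodies are comparable:
$$y'\in y+\tfrac14B(y)\quad\Longrightarrow\quad\tfrac14B(y)\subset B(y')\subset2B(y).\tag{4}$$
Subtracting an affine function does not change the bodies. So for this claim we may assume $G\ge0$ and $G(y)=0$. Then $G\le a$ on $y+aB(y)$ for $0\le a\le1$.

If $z\in\frac14B(y)$, then $G(y'\pm z)\le\frac12$, so $z\in B(y')$. If $z\in B(y')$, then $G(y'+z)+G(y'-z)\le1+2G(y')\le\frac32$. The point $y\pm z/2$ is the midpoint of $y'\pm z$ and $2y-y'$. Hence
$$G(y+z/2)+G(y-z/2)\le\tfrac34+G(2y-y')\le1,$$
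which proves (4). It follows that
$$\text{if }y+\tfrac14B(y)\text{ meets }y'+\tfrac14B(y'),\text{ then }\tfrac18B(y)\subset B(y')\subset8B(y).\tag{5}$$

Next we show that the bodies cannot often be small. Consider the approximate subdifferential
$$E(y)=\{\xi:\ \xi\cdot z\le\psi(z)+1\text{ for all }z\in Z\},\qquad\psi(z)=G(y+z)-G(y).$$
Its support function at $z$ is $\inf\{(\psi(az)+1)/a:\ a>0,\ az\in Z\}$ [17, Section XI.2]. So the support function of $E(y)-E(y)$ at $z$ is the infimum of
$$\frac{\psi(az)+1}{a}+\frac{\psi(-a'z)+1}{a'}$$
over $a,a'>0$ with $az,a'z\in Z$.

We claim that this expression is at least $1$ when $z$ is on the boundary of $B(y)$. It is unchanged by subtracting a linear function from $\psi$, so assume $\psi\ge0$. The claim is clear if $\min(a,a')\le1$. Otherwise $z$ is interior to $Z$, and by convexity the expression is at least $\psi(z)+\psi(-z)=1$.

Thus $E(y)-E(y)$ contains the polar body $B(y)^\circ$. The Rogers–Shephard inequality $\mathrm{vol}(E-E)\le4^d\,\mathrm{vol}\,E$ and Mahler's bound $\mathrm{vol}\,B\cdot\mathrm{vol}\,B^\circ\ge4^d/(d!)^2$ (see [20]) now give
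$$\mathrm{vol}\,E(y)\cdot\mathrm{vol}\,B(y)\ge(d!)^{-2}.\tag{6}$$

Let $Y=\{(y,\xi):y\in[-1,2]^d,\ \xi\in E(y)\}$. We make the volume-preserving substitution $\zeta=\xi+Ly$. Each coordinate of $\xi$ is at most $L+1$ in absolute value, so $\zeta\in[-4L,4L]^d$. Suppose $(y,\xi),(y',\xi')\in Y$ have the same $\zeta$, and $y-y'\in Z$. Adding their defining inequalities gives
$$L|y-y'|^2=(\xi-\xi')\cdot(y'-y)\le2 .$$
So, for fixed $\zeta$, the admissible $y$ in each unit cube form a set of diameter at most $\sqrt{2/L}$. Therefore
$$\mathrm{vol}\,Y=O(L^d\cdot L^{-d/2})=O(L^{d/2}).$$

Put $\tau=1/(36d)$ and consider pairwise disjoint sets $y_j+\tau B(y_j)$ with $y_j\in\Theta$. By (4) and (6), the part of $Y$ above each of them has volume at least $(\tau/2)^d(d!)^{-2}$. So there are $O(L^{d/2})$ of them. Take a maximal such family. By maximality and (5), the sets $y_j+9\tau B(y_j)$ cover $\Theta$.

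By Auerbach's lemma, every symmetric convex body $B$ has a parallelepiped between $B$ and $dB$. We can therefore choose $R_j$ with
$$y_j+9\tau B(y_j)\subset R_j\subset y_j+\tfrac14B(y_j).$$
Finally, suppose $R_j$ meets $y+\frac14B(y)$. By (5), the set $y_j+\tau B(y_j)$ lies in $y+3B(y)$ and has volume at least $(\tau/8)^d\,\mathrm{vol}\,B(y)$. These sets are disjoint, so there are at most $(24/\tau)^d$ such $j$. □

**Lemma 4.** *Let $U^1,U^2,U^3$ be $s$-regular, let $0<\gamma\le1$, and put $\gamma_i=2^{-i}\gamma$. There are partitions $\Pi_0=\{\Theta\},\Pi_1,\Pi_2,\dots$ of $\Theta$ such that for every $i\ge1$:*

1. *on each cell of $\Pi_i$, each $U^a$ is within $2\gamma_i$ of an affine function;*
2. *the common refinement of $\Pi_{i-1}$ and $\Pi_i$ consists of $O(\gamma_i^{-d/s})$ elementary sets.*

*Proof.* Put $U^0=0$ and $\kappa_i=\gamma_i^{1-2/s}\ge1$. For $a=0,\dots,3$, take vectors $\xi^a_\theta$ from Definition 2 and set
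$$F^a_i(y)=\kappa_i|y|^2+\sup_{\theta\in\Theta}\big(U^a(\theta)+\xi^a_\theta\cdot(y-\theta)-\kappa_i|y-\theta|^2\big).$$
This is a supremum of affine functions of $y$ with slopes $O(\kappa_i)$. So it is convex and $O(\kappa_i)$-Lipschitz on $\mathbb R^d$. We have $t^s-\kappa_it^2\le\gamma_i$ for all $t\ge0$. Hence, for $y\in\Theta$, the displayed supremum lies between $U^a(y)$ and $U^a(y)+\gamma_i$, and
$$|F_i^a-F_i^0-U^a|\le\gamma_i\quad\text{on }\Theta.\tag{7}$$

Apply Lemma 3 to
$$G_i=\sum_{k=1}^{i}\gamma_k^{-1}\sum_{a=0}^3F_k^a,$$
whose Lipschitz constant is $O(\gamma_i^{-2/s})$. We obtain bodies $B_i(y)$ and $O(\gamma_i^{-d/s})$ parallelepipeds of level $i$. Define $\Pi_i$ by assigning each point to the first parallelepiped of level $i$ that contains it.

Second differences of convex functions are nonnegative. So for $z\in B_i(y)$ we have $F_i^a(y+z)+F_i^a(y-z)-2F_i^a(y)\le\gamma_i$. On $y+B_i(y)$, therefore, $F_i^a$ exceeds a supporting affine function at $y$ by an amount in $[0,\gamma_i]$. Together with (7), this proves 1.

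For the same reason, $B_i(y)\subset B_{i-1}(y)$ for $i\ge2$. By Lemma 3, a parallelepiped of level $i$ then meets only $O(1)$ parallelepipeds of levels $i$ and $i-1$. Only those affect how its points are assigned in $\Pi_i$ and $\Pi_{i-1}$. This proves 2. □

**Lemma 5.** *Let $S$ and $P$ be as in Theorem 4. Let $f=\delta^{-1}\sum_{a=1}^3c_aU^a$, where the $U^a$ are $s$-regular, $\sum_a|c_a|\le2$ and $0<\delta\le1$. Suppose $0\le f\le1$. Then for every $\lambda\in(0,1]$ and every integer $I\ge1$,*
$$|Sf-Pf|\le\lambda Pf+2^{1-I}T+O\Big(\frac{\Lambda}{\lambda}\,\delta^{-q/2}\sum_{i=1}^I2^{i(q/2-1)}\Big).$$

*Proof.* Use Lemma 4 with $\gamma=\delta/8$. It gives a function that is affine on the cells of $\Pi_i$ and within $2^{-i}/2$ of $f$. Subtracting $\frac32\cdot2^{-i}$ yields $h_i$ with
$$f-2\cdot2^{-i}\le h_i\le f-2^{-i}.$$
Write $h^+=\max(h,0)$, and put $h_0=0$ and $g_i=h_i^+-h_{i-1}^+$. Then
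$$0\le g_i\le3\cdot2^{-i},\qquad 0\le f-\sum_{i=1}^Ig_i\le2^{1-I}.$$

On each cell of the common refinement, both $h_i$ and $h_{i-1}$ are affine. So each set $\{g_i>u\}\cap\Omega$ is a disjoint union of $O((2^i/\delta)^{q/2})$ simplices, where we used $d/s\le q/2$. Sum (1) over these simplices and integrate over $u\in[0,3\cdot2^{-i}]$. This gives
$$|Sg_i-Pg_i|\le\lambda Pg_i+O\big(2^{-i}(2^i/\delta)^{q/2}\Lambda/\lambda\big).$$
Summing over $i$, and using $\sum_iPg_i\le Pf$, proves the lemma. □

*Proof of Theorem 4.* Fix a menu $M$ and let $\delta_k=2^{-k}$. Put $f_0=A_1=U_1-U_0$, and for $1\le k\le K$ put
$$f_k=A_{\delta_{k-1}}-A_{\delta_k}=\delta_k^{-1}\big(\tfrac12U_{2\delta_k}-U_{\delta_k}+\tfrac12U_0\big).$$
By Lemma 1, each $f_k$ satisfies the hypotheses of Lemma 5 with $\delta=\delta_k$. Moreover,
$$r_M\le A_\varepsilon=f_0-\sum_{k=1}^Kf_k .$$

Let $\mu_k=(K-k+1)^{-2}$ if $q>2$, and $\mu_k=1/(K+1)$ if $q=2$. In both cases $\sum_{k=0}^K\mu_k\le2$. We apply Lemma 5 to $f_k$ with
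$$\lambda_k=\mu_k\varepsilon/\delta_k,\qquad I_k=\lceil\log_2(1/(\mu_k\varepsilon))\rceil .$$
Let $e_k$ denote the last term in that lemma, and let $a_k=PA_{\delta_k}$. Since $\lambda_0Pf_0\le\varepsilon T$ and $\sum_k2^{1-I_k}\le4\varepsilon$, we obtain
$$Sr_M\le\Big[a_K+\sum_{k=1}^K\lambda_k(a_{k-1}-a_k)\Big]+5\varepsilon T+\sum_{k=0}^Ke_k.\tag{8}$$

The terms $\lambda_k(a_{k-1}-a_k)$ need not be small. But such a term is large only when a deeper discount raises the profit under $P$, and $\mathrm{Rev}(P)$ already accounts for that gain. Precisely, the bracket equals
$$(1-\lambda_K)a_K+\sum_{k=1}^{K-1}(\lambda_{k+1}-\lambda_k)a_k+\lambda_1a_0 .$$
Since $0<\lambda_1\le\dots\le\lambda_K\le1$, this is a convex combination of the $a_k$. By Lemma 1, $a_k\le\mathrm{Rev}(P)+\delta_kT$. So the bracket is at most
$$\mathrm{Rev}(P)+T\Big(\varepsilon+\sum_{k=1}^K\lambda_k\delta_{k-1}\Big)\le\mathrm{Rev}(P)+5\varepsilon T .$$

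If $q>2$, then
$$e_k=O\Big(\frac{\Lambda\delta_k}{\mu_k\varepsilon}\,\delta_k^{-q/2}(\mu_k\varepsilon)^{1-q/2}\Big)=O\Big(\Lambda\varepsilon^{1-q}(K-k+1)^q\,2^{-(K-k)(q/2-1)}\Big),$$
and these terms sum to $O(\Lambda\varepsilon^{1-q})$. If $q=2$, then $e_k=O(\Lambda I_k/(\mu_k\varepsilon))=O(\Lambda K^2/\varepsilon)$. Taking the supremum over $M$ in (8) completes the proof. □

*Proof of Theorem 1.* The quantities $|\Omega|$, $N$ and $J$ are $T^{O(1)}$, which gives the running time. For the profit bound we may assume that $T$ is large. Combine Lemma 2 with Theorems 3 and 4, where $\Lambda=O(\ln T)$. Choose $\varepsilon$ within a factor $2$ of $(\ln T/T)^{1/q}$ if $q>2$, and of $\ln^2T/\sqrt T$ if $q=2$. □

## 6 Comparison with a Lower Bound

We prove Theorem 2 by interleaving many equal-revenue problems, one for each good. Neighboring types prefer different goods just strongly enough that the benchmark can adjust each problem separately.

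*Proof of Theorem 2.* Suppose first that $q=2d/s$. Let $n=\lceil T^{1/q}\rceil$, which is at least $16$ for large $T$. Put
$$\delta=\frac1{2n},\qquad\rho=\delta^{2/s}\le\delta,\qquad k=\Big\lfloor\frac1{n\rho}\Big\rfloor .$$
We use the types in the grid $\{0,\frac1{nk},\dots,1-\frac1{nk}\}^d$. They are at least $\rho$ apart, and their number is within a constant factor of $T$. Partition them into *chains* $C_j$ of $n$ points each, with consecutive points differing by $1/n$ in the first coordinate.

Let $b(\theta)=(1+\theta_1)/2$. The product $(j,x)$ is good $j$ with quality $x\in[0,1]$. It has cost $0$ and value
$$V(\theta,(j,x))=x\,b(\theta)-3\min\{\delta^2,\ \mathrm{dist}(\theta,C_j)^s\}.$$
The subtracted penalty is $0$ on $C_j$ and $3\delta^2$ on every other chain.

This value is the maximum of $xb(\theta)-3\delta^2$ and the functions $xb(\theta)-3|\theta-y|^s$ for $y\in C_j$. The map $|\cdot|^s$ is $s$-Hölder if $s\le1$, and has an $(s-1)$-Hölder gradient if $s>1$. So the market becomes $s$-regular when all values are divided by a constant. This division only scales the regret, and we omit it.

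On a chain, the values of $b$ are $b_i=b_0+i\delta$ for $0\le i<n$, where $b_0\in[\frac12,\frac12+\delta)$. Draw the bids independently as follows. Choose a chain uniformly, and then a position whose probability of being at least $i$ is $b_0/b_i$. A position $i<n-1$ thus has probability $b_0\delta/(b_ib_{i+1})$.

We first bound the profit of the auction. Fix a menu and a chain, and let $u_i\ge0$ and $x_i$ be the utility and quality obtained at position $i$. Each option carries the same penalty along the chain, so $u_{i+1}\ge u_i+\delta x_i$. The price paid therefore satisfies
$$\pi_i\le\frac{b_iu_{i+1}-b_{i+1}u_i}{\delta}\quad(i<n-1),\qquad\pi_{n-1}\le b_{n-1}-u_{n-1}.\tag{9}$$
The expectation of the right sides telescopes to $b_0-u_0\le b_0$. Hence every online auction has expected profit at most $T\bar b$, where $\bar b$ is the average of $b_0$ over the chains.

We now construct menus for the benchmark. Let $\varphi$ be the convex function that vanishes on $(-\infty,\frac58]$, has derivative $4(b-\frac58)$ on $[\frac58,\frac78]$, and has derivative $1$ beyond. Call a type *central* if $b(\theta)\in[\frac{11}{16},\frac{13}{16}]$. Choose any $\sigma_\theta\in[-1,1]$ for each central type, and let $\sigma=0$ elsewhere. On each chain, extending $b_i$ to all integers $i$, put
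$$u_i=\varphi(b_i)+\sigma_i\delta^2,\qquad x_i=(u_{i+1}-u_i)/\delta .$$

The sequence $u_i$ is convex. Indeed, wherever a second difference is perturbed, $\varphi$ contributes $4\delta^2$ and the perturbation contributes at least $-4\delta^2$. It follows that $u_i\ge0$ and $x_i\in[0,1]$. Also $u_0=0$ and $x_{n-1}=1$. For $0\le i<n$, offer the chain's own good with quality $x_i$ at price $b_ix_i-u_i\in[0,1]$.

By convexity, each type weakly prefers its designated option to the other options of its chain. The piecewise linear interpolant of any chain's sequence is convex and at most $\varphi+\frac32\delta^2$. So an option of another chain gives a type with value $b$ utility at most $\varphi(b)+\frac32\delta^2-3\delta^2$. Its designated option gives at least $\varphi(b)-\delta^2$, which is larger. Every type therefore pays at least its designated price.

The designated prices attain equality in (9). For $\sigma=0$, their expected total is $T\bar b$. Let $N_i$ count the bids at position $i$ of a given chain. By (9), the choice of $\sigma_i$ adds $\delta\sigma_iZ_i$ to the total, where
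$$Z_i=b_{i-1}N_{i-1}-b_{i+1}N_i .$$
The benchmark may choose $\sigma_i=\operatorname{sign}Z_i$ after seeing the bids. Hence
$$E[\mathrm{OPT}]-E[G_{A,T}]\ge\delta\sum_{\text{central types}}E|Z_i|.\tag{10}$$

A constant fraction of the types are central. Each central type and its predecessor have probability within a constant factor of $1/T$. So with probability bounded below by a positive constant, $N_{i-1}+N_i=1$, and then $|Z_i|\ge\frac12$. The right side of (10) is thus $\Omega(\delta T)=\Omega(T^{1-1/q})$.

In the remaining case $2d/s<2$, we have $d=1$ and $q=2$. Take $n=16$ and $k=1$, so that there is a single chain. The derivation of (10) is unchanged. Each $Z_i$ is now a sum of $T$ independent copies of a fixed nonconstant random variable, so $E|Z_i|=\Omega(\sqrt T)$ by the central limit theorem.

In both cases, some bid sequence has regret at least the expected regret. □

## References

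1. R. Ai, D. Simchi-Levi, and H. Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.
2. R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18(4), 2022.
3. M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
4. Z. Bar-Yossef, K. Hildrum, and F. Wu. Incentive-compatible online auctions for digital goods. *Proc. 13th SODA*, 964–970, 2002.
5. A. Blum and J. D. Hartline. Near-optimal online auctions. *Proc. 16th SODA*, 1156–1163, 2005.
6. A. Blum, V. Kumar, A. Rudra, and F. Wu. Online learning in online auctions. *Proc. 14th SODA*, 2003.
7. S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
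8. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
9. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.
10. Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
11. M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. W. Vaughan. Oracle-efficient online learning and auction design. *J. ACM*, 67(5), 2020.
12. S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. arXiv:1402.4535, 2014.
13. Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29:79–103, 1999.
14. Y. Han, Z. Zhou, A. Flores, E. Ordentlich, and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
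15. S. Harada, E. Takimoto, and A. Maruoka. Aggregating strategy for online auctions. *Proc. COCOON 2006*, LNCS 4112, 33–41, 2006.
16. S. Hart and N. Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. arXiv:1304.6116, 2013.
17. J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
18. K. Madarász and A. Prat. Sellers with misspecified models. *Rev. Econ. Stud.*, 84(2):790–815, 2017.
19. G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
20. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
21. V. Vovk. A game of prediction with expert advice. *JCSS*, 56(2):153–173, 1998.
22. V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *Proc. AISTATS*, 2005.
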